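# On Separating Overcomplete Mixtures of Compound Gaussian Sources with Arbitrarily Dependent Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound Gaussian vector is the entrywise product of a Gaussian vector and a vector of random scales. If the scales are independent, classical fourth-order methods identify order $n^2$ such sources from $n$ linear mixtures. The scales of natural signals are strongly dependent, and existing guarantees that allow for this need either sparsity or at most $n$ sources. We remove both requirements. For a mixing matrix with $n\le m\le n^{2-\epsilon}$ random columns, one semidefinite program followed by eigendecompositions recovers the matrix and the covariance of the squared scales in polynomial time. The guarantee holds simultaneously for all scale distributions with finite eighth moments for which that covariance is nonsingular. It tolerates Gaussian noise of unknown covariance, and the exponent 2 is optimal. The proof builds a dual certificate by an iteration in which symmetry converts Frobenius norm estimates into operator norm estimates.

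## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbb S$ | Symmetric $n\times n$ matrices, with $\langle U,V\rangle=\operatorname{tr}(UV)$ |
| $I$, $\mathrm{Id}$ | Identity matrix, identity operator on $\mathbb S$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm, Frobenius norm |
| $\odot$ | Entrywise product |
| $A$ | Mixing matrix in $\mathbb R^{n\times m}$ with unit columns $a_i$ |
| $A_i$ | The matrix $a_ia_i^T$ |
| $W$ | $\operatorname{span}\{I,A_1,\dots,A_m\}\subseteq\mathbb S$ |
| $P$, $P^\perp$ | Orthogonal projections of $\mathbb S$ onto $W$ and $W^\perp$ |
| $\delta$ | $\sqrt m/n$ |

## I. Introduction

Learning a linear representation from unlabeled data is a basic task in machine learning. In independent component analysis (ICA) [1], one observes $y=Ax$ and seeks $A$, assuming that the sources $x_i$ are independent. The problem is overcomplete when the number of sources $m$ exceeds the dimension $n$. Under independence this case is well understood [2]–[5]. In particular, the FOOBI algorithm recovers order $n^2$ columns from the fourth cumulant [2], [4].

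Independence is often a poor model. The coefficients of natural images are nearly uncorrelated, but their magnitudes rise and fall together. A standard description is $x=z\odot u$, where $u$ has independent entries and the scales $z_i$ are dependent. Gaussian scale mixtures [6], topographic ICA [7] and Laplacian scale mixtures [8] all have this form. When $u$ is Gaussian, $x$ is called compound Gaussian. The data are then exactly Gaussian given $z$, so individual columns can be detected only through the fluctuations of $z$.

Two lines of work give guarantees for dependent sources. The first treats mixing matrices of full column rank, using temporal structure [9], estimating functions [10], zero patterns of cumulants [11], [12], or multiple domains [13]. The second allows $m>n$ but assumes sparsity. The sum-of-squares algorithms of [4], [14] need the mixed moments of distinct sources to be much smaller than the pure moments. Awasthi and Vijayaraghavan [15] ask whether overcomplete dictionaries can be learned when the supports are essentially arbitrary. Their algorithm handles about $\sqrt n$ active sources with values bounded away from zero, provided some samples have random supports.

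This leaves open whether overcomplete mixtures can be learned when all sources are active and their scales are arbitrarily dependent. We know of no earlier polynomial-time guarantee in this setting, even for random $A$ with $m=2n$. Our contributions are as follows.

1. For $m\le n^{2-\epsilon}$ random columns, we prove that trace minimization undoes the symmetrization that hides the sources in the fourth cumulant, whatever the dependence among the scales.
2. We obtain an algorithm that learns $A$ and the covariance of the squared scales. Its time and sample requirements are polynomials whose degrees do not depend on $\epsilon$.
3. We show that $A$ is not identifiable once $m\ge n(n+1)/2$.
4. As a by-product, we obtain a degree-four sum-of-squares lower bound for a spherical planted affine planes problem with $n^{2-\epsilon}$ constraints.

The same symmetrization arises for finite Gaussian mixtures. Using sixth moments, [16] handles $O(\sqrt n)$ smoothed components and [17] handles $\widetilde O(n)$ random ones. Gram matrices of sums of squares are used for that problem in [18], in the case where the Gram matrix is unique. Our use of trace minimization with an iteratively built certificate follows [19], [20], and our last step is FOOBI. The norm estimates use the flattening bounds of [21], [22], and we expand invariant polynomials in diagrams, as in [23]. The new ingredient is the construction of the certificate in Section IV.

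### A. Quartic Forms and Gram Operators

We identify the tensor $U\otimes V$ with the operator $S\mapsto\langle V,S\rangle U$. Operators on $\mathbb S$ thereby become fourth-order tensors with the same Frobenius norm. Let $\mathbb F$ be the space of fully symmetric fourth-order tensors, and let $\operatorname{Sym}$ be the orthogonal projection onto $\mathbb F$.

A self-adjoint operator $Z$ on $\mathbb S$ defines the quartic form $v\mapsto\langle vv^T,Z(vv^T)\rangle$. Two operators define the same form exactly when they have the same image under $\operatorname{Sym}$. We call $Z$ a **Gram operator** of $\operatorname{Sym}Z$.

For $U,V\in\mathbb S$, put $[U,V]=6\operatorname{Sym}(U\otimes V)$. Writing out the six terms gives
$$
[U,V]S=\langle V,S\rangle U+\langle U,S\rangle V+2(USV+VSU).\tag{1}
$$
Also, $\langle Y,[U,V]\rangle=6\langle YU,V\rangle$ for every $Y\in\mathbb F$.

## II. Minimum-Trace Source Separation

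We observe independent copies of
$$
y=A(z\odot u)+\nu,\tag{2}
$$
where $z$, $u$ and $\nu$ are independent. The noise $\nu$ is centered Gaussian with unknown covariance. The $u_i$ are independent with mean zero, variance one and fourth cumulants $k_i$. In the compound Gaussian case, $k_i=0$. The distribution of $z\in\mathbb R^m$ is unknown. Define
$$
Q=\operatorname{Cov}(z\odot z)+\tfrac13\operatorname{Diag}(k_i\,\mathbb Ez_i^4),\qquad
\Gamma=\sum_{i,j=1}^mQ_{ij}\,A_i\otimes A_j .
$$

Fix $v$ and let $\ell_i=\langle a_i,v\rangle$. Given $z$, the variable $\langle v,y\rangle$ has variance $s=\mathbb E\langle v,\nu\rangle^2+\sum_iz_i^2\ell_i^2$ and fourth moment $3s^2+\sum_ik_iz_i^4\ell_i^4$. Its unconditional fourth cumulant is therefore $3\sum_{i,j}Q_{ij}\ell_i^2\ell_j^2$. With $\Sigma=\mathbb Eyy^T$, this says that
$$
T:=\tfrac13\mathbb E\,y^{\otimes4}-\operatorname{Sym}(\Sigma\otimes\Sigma)=\operatorname{Sym}\Gamma.\tag{3}
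$$

### A. Algorithm

For independent sources, $Q$ is diagonal and $T=\Gamma$. The range of $T$ then reveals $\operatorname{span}\{A_i\}$, which is the starting point of FOOBI. In general, (1) gives
$$
TS=\tfrac13\Gamma S+\tfrac23\sum_{i,j}Q_{ij}A_iSA_j,
$$
and the second term can have full rank. Algorithm 1 therefore begins by finding the positive semidefinite Gram operator of least trace.

**Algorithm 1: Minimum-Trace Source Separation**

*Input:* $N$ samples and parameters $\gamma,\tau>0$.

1. Form $\widehat T$ by using sample averages in (3).
2. Compute a feasible point $\widehat\Gamma$ whose value is within $\tau$ of
$$
\min\{\operatorname{tr}Z:\ Z\succeq0,\ \|\operatorname{Sym}Z-\widehat T\|_F\le\tau\}.\tag{4}
$$
3. Let $\Pi$ be the spectral projection of $\widehat\Gamma$ for eigenvalues above $\gamma/4$. Take its rank as $m$.
4. On self-adjoint operators, let $\mathcal U$ be the spectral projection of $Z\mapsto\Pi\operatorname{Sym}(\Pi Z\Pi)\Pi$ for eigenvalues above $3/4$.
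5. Draw a standard Gaussian self-adjoint operator $\Omega$. Put $Z_1=\mathcal U(\mathrm{Id})$, $Z_2=\mathcal U(\Omega)$ and $L=\phi(Z_1)$, where $\phi(t)=t^{-1/2}$ for $t>1/8$ and $\phi(t)=0$ otherwise.
6. Let $E_1,\dots,E_m\in\mathbb S$ be unit eigenvectors of $LZ_2L$ with the largest absolute eigenvalues. Let $\widehat a_i$ be a unit eigenvector of the matrix $Z_1LE_i$ with largest absolute eigenvalue.
7. Let $\widehat Q$ minimize $\|\widehat\Gamma-\sum_{i,j}\widehat Q_{ij}\,\widehat a_i\widehat a_i^T\otimes\widehat a_j\widehat a_j^T\|_F$.

*Output:* $\widehat a_1,\dots,\widehat a_m$ and $\widehat Q$.

### B. Realizations

Our only structural requirement on the sources will be $Q\succ0$. Three examples show its scope.

*1) Log-normal scales.* Let $u$ be Gaussian and $z_i=e^{\chi_i}$ with $\chi\sim\mathcal N(0,\Lambda)$. Then $Q_{ij}=e^{2\Lambda_{ii}+2\Lambda_{jj}}(e^{4\Lambda_{ij}}-1)$, and the Schur product theorem gives $Q\succeq4\lambda_{\min}(\Lambda)I$. This covers $\Lambda=\mathbf 1\mathbf 1^T+n^{-10}I$, for which every source is always active and the scales are almost identical.

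*2) Pooled variances.* Let $u$ be Gaussian and $z\odot z=Hs$, where $H$ is a nonnegative matrix and the $s_i$ are independent, nonnegative and nonconstant. Then $Q\succ0$ whenever $H$ has full row rank.

*3) Laplacian scale mixtures.* If the $u_i$ are Laplace variables, then $k_i=3$ and $Q\succeq\operatorname{Diag}(\mathbb Ez_i^4)$. No condition on the dependence is needed.

## III. Recovery Guarantees

Section III-A states the assumptions. Section III-B gives the guarantees for program (4) and for the whole algorithm. Section III-C shows that the exponent is optimal, and Section III-D records a consequence for sum-of-squares relaxations.

### A. Assumptions

**Assumption 1.** For a fixed $\epsilon\in(0,1)$, we have $n\le m\le n^{2-\epsilon}$. The columns $a_i$ are independent and uniform on the unit sphere.

"With high probability" means with probability at least $1-n^{-10}$ over $A$, for all $n\ge n_0(\epsilon)$.

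**Assumption 2.** For known $\gamma,\mu>0$, we have $Q\succeq\gamma I$ and $\mathbb E\|y\|^8\le\mu^2$.

Some nondegeneracy is unavoidable. If $u$ is Gaussian and $z_1=z_2$, then replacing $a_1,a_2$ by $(a_1\pm a_2)/\sqrt2$ leaves the distribution of $y$ unchanged.

### B. Recovery

**Theorem 1 (Recovery of the Gram Operator).** *Under Assumption 1, the following holds with high probability. Let $\Gamma\succeq0$ be any operator with range in $W$, and let $\|\widehat T-\operatorname{Sym}\Gamma\|_F\le\tau$. Then every feasible point $\widehat\Gamma$ of (4) with value within $\tau$ of the optimum satisfies*
$$
\|\widehat\Gamma-\Gamma\|_F\le300\,n\tau .
$$
*In particular, $\Gamma$ is the unique positive semidefinite Gram operator of $\operatorname{Sym}\Gamma$ with least trace.*

**Theorem 2 (Recovery of the Mixing Matrix).** *There is an absolute constant $C$ such that, under Assumption 1, the following holds with high probability. Consider any model (2) satisfying Assumption 2, and any $\eta,\beta\in(0,1)$. Run Algorithm 1 with*
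$$
N\ge\Big(\frac n\beta\Big)^{C}\Big(\frac{\mu}{\gamma\eta}\Big)^2,\qquad \tau=\frac{16\mu}{\beta\sqrt N}.
$$
*With probability at least $1-\beta$, it runs in time polynomial in $N$ and $n$ and returns $m$ vectors. After relabeling, the output satisfies*
$$
\max_i\min_\pm\|\widehat a_i\pm a_i\|\le\eta,\qquad\|\widehat Q-Q\|_F\le\eta\mu .
$$

The proofs are in Appendices VII and VIII. The high-probability event depends only on $A$, so the distributions of the scales and the noise may be chosen after seeing $A$. The conditioning of $Q$ affects the number of samples, but not the number of sources that can be handled.

### C. Optimality of the Exponent

**Proposition 3.** *Let $n\ge2$ and $m\ge n(n+1)/2$. For almost every $A$, there is a noiseless compound Gaussian model with $Q\succeq I/24$ that has the following property. Every $A'$ with unit columns sufficiently close to $A$ produces the same distribution of $y$ from another compound Gaussian model with $Q'\succeq I/24$.*

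*Proof.* Define $\Phi s=\sum_is_iA_i$, and define $\Phi'$ likewise from $A'$. Rank-one matrices span $\mathbb S$, so $\Phi$ is onto for almost every $A$. Then $\Phi'$ is onto for $A'$ near $A$. The matrix $H=I+(\Phi')^+(\Phi-\Phi')$ satisfies $\Phi'H=\Phi$ and tends to $I$ as $A'\to A$.

Let $s$ be uniform on $[1,2]^m$. For $A'$ close to $A$, the vector $Hs$ is always positive. Take $z=\sqrt s$ and $z'=\sqrt{Hs}$ entrywise. Given $s$, both models have distribution $\mathcal N(0,\Phi s)$. Finally, $Q=I/12$ and $Q'=HH^T/12$. ∎

**Observation:** Theorem 2 and Proposition 3 place the thresholds for efficient learning and for identifiability at the same exponent. It is also the exponent that FOOBI attains for independent sources.

### D. Planted Affine Planes

**Corollary 4.** *Under Assumption 1, with high probability there is a degree-four pseudo-expectation in $v\in\mathbb R^n$ satisfying $\|v\|^2=n$ and $\langle a_i,v\rangle^2=1$ for all $i$.*

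The proof is in Appendix IX. Ghosh et al. [24] prove lower bounds of this kind at much higher degree for $m\le n^{3/2-\epsilon}$, and they conjecture the range $m\le n^{2-\epsilon}$. Earlier degree-four results for related problems appear in [25], [26]. The formulation in [24] uses unnormalized vectors and adds Boolean constraints, so Corollary 4 is a degree-four spherical version of that conjecture.

## IV. Interpolation Property of Random Mixing Matrices

This section constructs a tensor in $\mathbb F$ that acts as the identity on $W$ and is small on $W^\perp$. It will be the dual certificate for (4). Assumption 1 holds throughout, so $n^{-1/2}\le\delta\le n^{-\epsilon/2}$.

Write $a_i=g_i/\|g_i\|$ with independent $g_i\sim\mathcal N(0,I/n)$. Define
$$
G_0=0,\qquad B_0=I/\sqrt n,\qquad G_i=g_ig_i^T,\qquad B_i=G_i-I/n\quad(1\le i\le m).
$$
The matrices $B_0,\dots,B_m$ span $W$. Let $K$ be their Gram matrix and let $\widetilde P=\sum_iB_i\otimes B_i$. Sums involving the $B_i$ start at $0$ unless stated otherwise.

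For a random $X\ge0$ and a deterministic $\rho$, we write $X\prec\rho$ if, for all $p\ge1$ and $t>0$, we have $(\mathbb EX^p)^{1/p}\le C_{p,t,\epsilon}\,n^t\rho$ for large $n$. This relation respects sums and products of boundedly many terms. By Markov's inequality, it implies that $X\le n^t\rho$ except with probability smaller than any fixed power of $n$.

### A. Interpolation in Frobenius Norm

The following estimates are proved in Appendix VI.

**Lemma 5.**

*(a) $\max_i|\|g_i\|^2-1|\prec n^{-1/2}$, $\ \max_{i\ne j}|\langle g_i,g_j\rangle|\prec n^{-1/2}$, and $\|\sum_iG_i\|\prec m/n$.*

*(b) $\max_{i\ge1}\|\sum_{j\ne i}B_jG_iB_j\|\prec\delta^2$.*

*(c) $\|K-I\|\prec\delta$.*

*(d) Let $M$ be the block matrix whose $(j,i)$ block is $B_iB_j$ for $i\ne j$ and zero for $i=j$. Then $\|M\|\prec\delta$.*

Give tuples $X=(X_0,\dots,X_m)\in\mathbb S^{m+1}$ the norm $\|X\|^2=\sum_j\|X_j\|_F^2$. For such a tuple and a self-adjoint operator $Z$, define
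$$
\mathcal YX=\sum_i[B_i,X_i]\in\mathbb F,\qquad\mathcal EZ=(ZB_0,\dots,ZB_m).
$$
Thus $\mathcal EZ=0$ exactly when $Z$ vanishes on $W$. We also use four self-adjoint operators on tuples:
$$
\begin{aligned}
(\mathcal SX)_j&=\sum_i\langle X_i,B_j\rangle B_i, &(\mathcal PX)_j&=\widetilde PX_j,\\
(\mathcal NX)_j&=G_jX_j+X_jG_j, &(\mathcal DX)_j&=G_jX_jG_j .
\end{aligned}
$$
Finally, put $\mathcal J=1-\frac12\mathcal S-\frac23\mathcal N+\mathcal D$.

**Proposition 6.** *There are random variables $\theta\prec\delta$ and $\omega\prec1$, with $\omega\le24$ with high probability, such that for every self-adjoint $Z$ the tensor $Y=\mathcal Y\mathcal J\mathcal EZ$ satisfies*
$$
\|\mathcal E(Z-Y)\|\le\theta\|\mathcal EZ\|,\qquad\|Y\|_F\le\omega\|\mathcal EZ\|.
$$

*Proof.* Write $\approx$ between operators whose difference has norm $\prec\delta$. We have $\|\mathcal S\|,\|\mathcal P\|\le\|K\|$, $\|\mathcal N\|\le2\max_i\|g_i\|^2$ and $\|\mathcal D\|\le\max_i\|g_i\|^4$. All four norms are therefore $\prec1$.

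Let $\mathcal L=\mathcal E\mathcal Y$. By (1),
$$
(\mathcal LX)_j=\sum_iK_{ij}X_i+(\mathcal SX)_j+2\sum_i(B_iB_jX_i+X_iB_jB_i).
$$
The terms with $i\ne j$ in the last sum form a tuple of norm at most $4\|M\|\|X\|$. Also $\max_j\|B_j^2-G_j\|\prec\delta$. Lemma 5 therefore gives
$$
\mathcal L\approx1+\mathcal S+2\mathcal N.\tag{5}
$$

Next we multiply the operators. Since $G_j^2=\|g_j\|^2G_j$ for $j\geq 1$,
$$
\mathcal N^2\approx\mathcal N+2\mathcal D,\qquad\mathcal N\mathcal D\approx2\mathcal D,\qquad\mathcal D^2\approx\mathcal D .
$$
Since $(\mathcal S^2X)_j=\sum_lK_{lj}\widetilde PX_l$, we have $\mathcal S^2\approx\mathcal P$. Furthermore,
$$
(\mathcal S\mathcal NX)_j=2\sum_{i\ge1}\langle B_jg_i,X_ig_i\rangle B_i .
$$
The terms with $i\ne j$ form a tuple of squared norm at most
$$
4\|K\|\sum_{i\ge1}\Big\|\sum_{j\ne i}B_jG_iB_j\Big\|\,\|X_ig_i\|^2 ,
$$
so by Lemma 5(b) they define an operator $\approx0$. The terms with $i=j$ define an operator $\approx2\mathcal D$, because $B_jg_j=(\|g_j\|^2-1/n)g_j$ and $\|B_j-G_j\|_F=n^{-1/2}$ for $j\ge1$. Hence $\mathcal S\mathcal N\approx2\mathcal D$, and taking adjoints gives $\mathcal N\mathcal S\approx2\mathcal D$. It follows that $\mathcal S\mathcal D\approx\frac12\mathcal S\mathcal N\mathcal D\approx\mathcal D$.

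These relations give
$$
\mathcal S\mathcal J\approx\mathcal S-\tfrac12\mathcal P-\tfrac13\mathcal D,\qquad
2\mathcal N\mathcal J\approx\tfrac23\mathcal N-\tfrac23\mathcal D .
$$
Adding $\mathcal J$ and using (5), we obtain
$$
\theta:=\|\mathcal L\mathcal J-1-\tfrac12(\mathcal S-\mathcal P)\|\prec\delta .
$$
For $R=\mathcal EZ$, self-adjointness gives $\langle R_i,B_j\rangle=\langle R_j,B_i\rangle$. Thus $\mathcal SR=\mathcal PR$, which proves the first bound.

For the second bound, note that
$$
\|\mathcal YX\|_F^2=\sum_i\langle\mathcal YX,[B_i,X_i]\rangle=6\langle X,\mathcal LX\rangle.\tag{6}
$$
Take $\omega=\sqrt{6\|\mathcal L\|}\,\|\mathcal J\|$. With high probability, $\|\mathcal L\|\le6+o(1)$ and $\|\mathcal J\|\le23/6+o(1)$. ∎

**Corollary 7.** *With high probability, both of the following hold.*

*(a) For every self-adjoint $Z$, some $Y\in\mathbb F$ agrees with $Z$ on $W$ and satisfies $\|Y\|_F\le48\|\mathcal EZ\|\le50\|Z\|_F$.*

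*(b) The compression of $\operatorname{Sym}$ to the self-adjoint operators with range in $W$ has at most $m$ eigenvalues above $1/2$.*

*Proof.* (a) Work on the event $\theta\le1/2$, $\omega\le24$. Apply Proposition 6 to $Z$, then to the remainder, and so on, and sum the geometric series. The last inequality follows from $\|\mathcal EZ\|^2\le\|K\|\|Z\|_F^2$.

(b) Consider $Z=\sum_{i,j}c_{ij}B_i\otimes B_j$, with $c$ symmetric and $c_{ii}=0$ for $i\ge1$. These operators form a subspace of codimension $m$. Put $X_i=\sum_jc_{ij}B_j$, so that $\operatorname{Sym}Z=\frac16\mathcal YX$.

By Lemma 5(c), both $\|X\|$ and $\|Z\|_F$ equal $(1+o(1))\|c\|_F$. By Lemma 5(b),
$$
\langle X,\mathcal NX\rangle=2\sum_{i\ge1}\Big\|\sum_{j\ne i}c_{ij}B_jg_i\Big\|^2=o(1)\|c\|_F^2 .
$$
Now (5) and (6) give $\|\operatorname{Sym}Z\|_F^2\le(\frac13+o(1))\|Z\|_F^2$, uniformly on this subspace. The Courant–Fischer theorem completes the proof. ∎

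### B. Properties of Equivariant Polynomials

Our first guess for the certificate will have a residual of size about $m/n$, while the certificate must have operator norm below one on $W^\perp$. The Frobenius bound of Corollary 7(a) is too weak for this. We gain a factor $\sqrt m$ from symmetry.

Call a polynomial map $Y$ from $(g_1,\dots,g_m)$ to $(\mathbb R^n)^{\otimes r}$ **admissible** if it has three properties:

- Its degree is bounded independently of $n$ and $m$.
- It is unchanged by permutations and sign changes of the $g_i$.
- It satisfies $Y(Og_1,\dots,Og_m)=O^{\otimes r}Y(g_1,\dots,g_m)$ for every orthogonal $O$.

**Lemma 8.**

*(a) If $U$ is an admissible matrix with $\|U\|_F\prec\rho$, then $\|U\|\prec\rho/\sqrt n$.*

*(b) If $Y$ is an admissible fourth-order tensor with $\|Y\|_F\prec\rho$, then*
$$
Y=\sum_\alpha U_\alpha\otimes V_\alpha+Y^\flat,\qquad\|Y^\flat\|\prec\rho/\sqrt m .
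$$
*Here $Y^\flat$ acts on $n\times n$ matrices. The sum has boundedly many terms, and $U_\alpha,V_\alpha$ are admissible matrices with $\|U_\alpha\|_F\prec\rho$ and $\|V_\alpha\|_F\prec1$.*

*Proof.* We use the terminology of Appendix VI. Let $r\in\{2,4\}$ be the order of the tensor. Expand it as $\sum_dI_d(F_d)$ in the standard Gaussian array $\xi=\sqrt n\,(g_1,\dots,g_m)$. The tensor $F_d$ has $r$ output positions and $d$ slots. Each slot consists of one position of range $n$ and one of range $m$. We have $\|F_d\|_F\prec\rho$. By uniqueness of the expansion, $F_d$ is invariant under the orthogonal group of $\mathbb R^n$ and under signed permutations of $\mathbb R^m$.

Orthogonally invariant tensors are spanned by the pattern tensors of perfect matchings, by the first fundamental theorem of invariant theory [27]. A tensor invariant under signed permutations depends only on which of its indices are equal, and it vanishes if some index value occurs an odd number of times. By inclusion–exclusion, such tensors are spanned by the pattern tensors of partitions into blocks of even size.

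Thus $F_d$ is a linear combination of **diagrams**. A diagram is the pattern tensor, scaled to Frobenius norm one, given by a perfect matching of the $r+d$ positions of range $n$ and a partition of the $d$ positions of range $m$ into even blocks. There are boundedly many diagrams, and by Lemma 12 their Gram matrix tends to the identity. The coefficients are therefore $\prec\rho$.

Consider a flattening of a diagram whose row side contains the first $r/2$ output positions and a set $J$ of slots. If a block is cut, its norm is at most $m^{-1/2}$ by Lemma 12. Otherwise $|J|$ is even. The row side has $r/2+|J|$ positions of range $n$, so the number of cut matching pairs then has the parity of $r/2$.

For $r=2$, every flattening therefore cuts a block or a pair. It has norm at most $n^{-1/2}$, because $m\ge n$. Lemma 11 proves (a).

For $r=4$, a flattening that cuts anything must cut a block or at least two pairs. It has norm at most $m^{-1/2}$, because $m\le n^2$. By Lemma 11, a diagram for which every flattening cuts something can be placed in $Y^\flat$.

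Any other diagram is, after reordering its slots, a product $F'\otimes F''$ of two diagrams with $r=2$. Put $U=I_{|J|}(F')$ and $V=I_{d-|J|}(F'')$. These are admissible, and by hypercontractivity their Frobenius norms are $\prec1$. The polynomials $I_d(F'\otimes F'')$ and $U\otimes V$ have the same leading homogeneous part. Their difference is admissible, has Frobenius norm $\prec1$, and has degree below $d$. It vanishes if $d=0$. Absorbing the coefficient into $U$ and using induction on the degree proves (b). ∎

### C. Interpolation in Operator Norm

By Lemma 8(b), a large operator norm can come only from a bounded number of rank-one terms. We now cancel those terms without leaving $\mathbb F$. Lemma 8(a) shows that doing so creates only a small new residual.

**Proposition 9.** *Let $Z$ be admissible and self-adjoint with $\|\mathcal EZ\|\prec\rho$. Then there is an admissible $Y\in\mathbb F$ with*
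$$
\|\mathcal E(Z-Y)\|\prec\delta\rho,\qquad\|P^\perp YP^\perp\|\prec\rho/\sqrt m .
$$

*Proof.* Let $Y'=\mathcal Y\mathcal J\mathcal EZ$. It is built from $Z$, $B_i$ and $G_i$ by products, contractions and sums over column indices, so it is admissible. Proposition 6 gives $\|Y'\|_F\prec\rho$ and $\|\mathcal E(Z-Y')\|\prec\delta\rho$.

Decompose $Y'$ by Lemma 8(b). We only use its quadratic form on $\mathbb S$, so we may replace $U_\alpha,V_\alpha$ by their symmetric parts. Define
$$
U'_\alpha=U_\alpha-\widetilde PU_\alpha,\qquad V'_\alpha=V_\alpha-\widetilde PV_\alpha,\qquad
Y=Y'-\tfrac12\sum_\alpha[U'_\alpha,V'_\alpha].
$$
All of these are admissible, with $\|U'_\alpha\|_F\prec\rho$ and $\|V'_\alpha\|_F\prec1$. Lemma 8(a) gives
$$
\|U'_\alpha\|\,\|V'_\alpha\|\prec\rho/n.\tag{7}
$$

The vector $(\langle U'_\alpha,B_j\rangle)_j$ equals $(I-K)(\langle U_\alpha,B_j\rangle)_j$, so its norm is $\prec\delta\rho$. The corresponding vector for $V'_\alpha$ has norm $\prec\delta$. By (1), (7) and $\sum_j\|B_j\|_F^2\prec m$,
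$$
\|\mathcal E[U'_\alpha,V'_\alpha]\|\prec\delta\rho+\frac\rho n\sqrt m=2\delta\rho .
$$
This proves the first bound.

Now let $S\in W^\perp$. The range of $\widetilde P$ lies in $W$, so $\langle U'_\alpha,S\rangle=\langle U_\alpha,S\rangle$, and likewise for $V_\alpha$. The rank-one terms cancel, leaving
$$
\langle S,YS\rangle=\langle S,Y^\flat S\rangle-2\sum_\alpha\operatorname{tr}(U'_\alpha SV'_\alpha S).
$$
Each trace is at most $\|U'_\alpha\|\|V'_\alpha\|\|S\|_F^2$ in absolute value. The second bound follows from (7) and $n\ge\sqrt m$. ∎

**Theorem 10.** *With high probability, there is $Y\in\mathbb F$ with $YP=P$ and $\|P^\perp YP^\perp\|\le n^{-\epsilon/4}$.*

*Proof.* Let $\mathbf B=(B_0,\dots,B_m)=\mathcal E(\mathrm{Id})$ and $Y_0=\frac16\mathcal Y\mathbf B$. By Lemma 5, both $\|\mathcal S\mathbf B-\mathbf B\|$ and $\|\mathcal N\mathbf B-2\mathbf B\|$ are $\prec\delta\sqrt m$. In the second estimate, the entry with index zero has norm $2\le2\delta\sqrt m$. Hence (5) gives
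$$
\|\mathcal E(\mathrm{Id}-Y_0)\|\prec\delta\sqrt m .
$$
For $S\in W^\perp$ we have $g_i^TSg_i=0$, so (1) gives
$$
\langle S,Y_0S\rangle=\frac23\sum_i\operatorname{tr}(B_iSB_iS)
=\frac23\Big(\frac1n+\frac m{n^2}\Big)\|S\|_F^2-\frac4{3n}\sum_{i\ge1}\|Sg_i\|^2 .
$$
Lemma 5(a) then shows that $\|P^\perp Y_0P^\perp\|\prec\delta^2$.

For $k=1,\dots,q$ with $q=\lceil2/\epsilon\rceil$, apply Proposition 9 to $\mathrm{Id}-Y_0-\dots-Y_{k-1}$ with $\rho=\delta^k\sqrt m$. This gives admissible $Y_k\in\mathbb F$ with
$$
\|\mathcal E(\mathrm{Id}-Y_0-\dots-Y_k)\|\prec\delta^{k+1}\sqrt m,\qquad\|P^\perp Y_kP^\perp\|\prec\delta^k .
$$
The number of rounds depends only on $\epsilon$, so all degrees stay bounded.

Since $\delta^q\sqrt m\le1$, the final residual is $\prec\delta$. With high probability, Corollary 7(a) removes it exactly, using a tensor whose Frobenius norm is at most 48 times as large. Let $Y$ be the sum of this tensor and $Y_0,\dots,Y_q$. Then $YP=P$. With high probability, $\|P^\perp YP^\perp\|\le n^{\epsilon/4}\delta\le n^{-\epsilon/4}$. ∎

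## V. Conclusion and Future Work

A random overcomplete mixing matrix can be learned from compound Gaussian sources without independence or sparsity. Dependence among the scales hides the sources in the fourth cumulant, but the hidden operator is positive semidefinite and trace minimization recovers it. One certificate, depending only on the mixing matrix, serves all scale distributions. The number of sources that can be handled has the optimal exponent.

Several questions remain. Our construction uses a bounded number of rounds and does not reach $m=cn^2$. It also relies on rotation invariance, so it does not cover anisotropic or smoothed mixing matrices. Theorem 1 applies to singular $Q$, but extracting the columns in that case needs further ideas. Finally, we have not optimized the polynomial in Theorem 2, and program (4) is large.

## VI. Appendix: Preliminaries

### A. Gaussian Matrix Polynomials

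Let $\xi$ be a standard Gaussian vector. Let $F$ be a tensor with some output positions and $d$ **slots**, each of which can be contracted with $\xi$. Write $I_d(F)$ for the projection of $F[\xi,\dots,\xi]$ onto the Hermite polynomials of degree exactly $d$. We use three standard facts [28].

- Every tensor-valued polynomial has a unique orthogonal expansion $\sum_dI_d(F_d)$ with $F_d$ symmetric in its slots.
- We have $\mathbb E\|I_d(F)\|_F^2\le d!\,\|F\|_F^2$, with equality when $F$ is symmetric in its slots.
- For polynomials of degree at most $d$ with values in a Hilbert space, the $L^p$ norm is at most $C_{p,d}$ times the $L^2$ norm (hypercontractivity).

Suppose the output positions are divided into a row and a column index. For a set $J$ of slots, the **flattening** $F_J$ is the matrix obtained by joining the slots in $J$ to the row index and the other slots to the column index. The next bound is known [22], and we recall its proof.

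**Lemma 11.** *If $d$ is bounded and all dimensions are polynomial in $n$, then $\|I_d(F)\|\prec\max_J\|F_J\|$.*

*Proof.* Pisier's inequality [29] states that
$$
\mathbb E\|f-\mathbb Ef\|^p\le(\pi/2)^p\,\mathbb E\|\nabla f(\xi)[\xi']\|^p,
$$
where $\xi'$ is an independent copy of $\xi$. The derivatives of $I_d(F)$ of order below $d$ have mean zero. Applying the inequality $d$ times bounds the $L^p$ norm of $\|I_d(F)\|$ by $C_d$ times that of $\|F[\xi^1,\dots,\xi^d]\|$, with independent $\xi^k$.

For matrices $M_k$ with dimensions at most $D$ and for $p\ge2$, the noncommutative Khintchine inequality [30] gives
$$
\Big(\mathbb E\Big\|\sum_k\xi_kM_k\Big\|^p\Big)^{1/p}\le C\sqrt p\,D^{1/p}\max\Big\{\Big\|\sum_kM_kM_k^T\Big\|,\Big\|\sum_kM_k^TM_k\Big\|\Big\}^{1/2}.
$$
The two square roots are the norms of the matrices obtained by joining $k$ to the column or the row index. Apply this to one slot at a time, and take $p$ large. ∎

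### B. Pattern Tensors

Give each index position a label, where positions with the same label have the same range, $n$ or $m$. The associated **pattern tensor** equals one when equally labeled positions carry equal values, and zero otherwise. A flattening **cuts** a label if that label occurs on both sides.

**Lemma 12.** *A flattening of a pattern tensor $F$ has norm $\|F\|_F/\sqrt w$, where $w$ is the product of the ranges of the cut labels. Distinct pattern tensors on the same positions have normalized inner product at most $n^{-1/2}$.*

*Proof.* The flattening is a Kronecker product over labels. An uncut label of range $s$ contributes a vector of norm $\sqrt s$. A cut label contributes a matrix of operator norm one and Frobenius norm $\sqrt s$.

For the second claim, treat the positions of each range $s\ge n$ separately. Partitions $\pi,\pi'$ give the normalized inner product $s^{|\pi\vee\pi'|-(|\pi|+|\pi'|)/2}$, where $|\cdot|$ counts blocks and $\pi\vee\pi'$ is the finest common coarsening. The exponent is at most $-1/2$ if $\pi\ne\pi'$. ∎

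### C. Proof of Lemma 5

(a) The first two bounds follow from Gaussian tail bounds and a union bound. The third holds because an $n\times m$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$.

(b) We have $B_jG_iB_j=(B_jg_i)(B_jg_i)^T$. Here $B_0g_i=g_i/\sqrt n$, and $B_jg_i=\langle g_j,g_i\rangle g_j-g_i/n$ for $j\ge1$. By (a), uniformly in $i$, the sum has norm $\prec\frac1n+\frac1n\cdot\frac mn+\frac m{n^2}\le3\delta^2$.

(c) The diagonal of $K-I$ has norm $\prec n^{-1/2}$. Since $K_{0j}=(\|g_j\|^2-1)/\sqrt n$ for $j\ge1$, the rest of row and column zero has norm $\prec\delta$.

The remaining entries form the off-diagonal part of $n^{-2}I_4(F)$. Here $F$ is the pattern tensor with row label $i$, column label $j$, and slots $(i,a),(i,b),(j,a),(j,b)$. The labels $i,j$ have range $m$ and the others have range $n$, so $\|F\|_F=mn$. Every flattening cuts $i$, or $j$, or both $a$ and $b$. Thus $w\ge m$, and Lemmas 11 and 12 give $n^{-2}\|I_4(F)\|\prec\delta$. Removing the diagonal at most doubles the norm.

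(d) Block row and block column zero have norm at most $\|\sum_{j\ge1}B_j^2\|^{1/2}/\sqrt n$, which is $\prec\delta$ by (a).

The other blocks are the off-diagonal blocks of $n^{-2}I_4(F)$. Now $F$ has row labels $(j,a)$, column labels $(i,c)$, and slots $(i,a),(i,b),(j,b),(j,c)$. Hence $\|F\|_F=mn^{3/2}$. Every flattening cuts a label from each of the sets $\{a,i\}$, $\{j,c\}$ and $\{j,b,i\}$. If it cuts $i$ or $j$, then $w\ge mn$. Otherwise $w=n^3\ge mn$. Again $n^{-2}\|I_4(F)\|\prec\delta$, and removing the diagonal blocks at most doubles the norm. ∎

### D. Spectral Perturbation

**Lemma 13.** *Let $H,H'$ be self-adjoint, and let $f$ be $\lambda$-Lipschitz on the union of their spectra. Then $\|f(H)-f(H')\|_F\le\lambda\|H-H'\|_F$.*

*Proof.* For eigenpairs $(h_i,e_i)$ and $(h'_j,e'_j)$, the squared left side is $\sum_{i,j}(f(h_i)-f(h'_j))^2\langle e_i,e'_j\rangle^2$. Compare this with the same formula for $f(t)=t$. ∎

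## VII. Appendix: Proof of Theorem 1

There are two steps. **Step (1)** uses the certificate to bound the error on $W^\perp$. **Step (2)** uses Frobenius interpolation to bound the rest.

Work on the events of Corollary 7 and Theorem 10, with $n^{-\epsilon/4}\le1/2$. Put $H=\widehat\Gamma-\Gamma$. Since $\Gamma$ is feasible, we have $\operatorname{tr}H\le\tau$ and $\|\operatorname{Sym}H\|_F\le2\tau$. Write
$$
H=H_1+H_2,\qquad H_2=P^\perp HP^\perp=P^\perp\widehat\Gamma P^\perp\succeq0 .
$$

**Step (1).** The certificate has the form $Y=P+P^\perp YP^\perp$. Thus $\mathrm{Id}-Y$ vanishes on $W$ and is at least $\frac12P^\perp$. Moreover $\|Y\|_F\le\sqrt{\dim\mathbb S}\le n$. Since $Y\in\mathbb F$,
$$
\tfrac12\operatorname{tr}H_2\le\langle\mathrm{Id}-Y,H\rangle=\operatorname{tr}H-\langle Y,\operatorname{Sym}H\rangle\le(1+2n)\tau .
$$
Hence $\|H_2\|_F\le\operatorname{tr}H_2\le5n\tau$.

**Step (2).** By Corollary 7(a), some $Y'\in\mathbb F$ agrees with $H_1$ on $W$ and has $\|Y'\|_F\le50\|H_1\|_F$. Then $Y'-H_1=P^\perp(Y'-H_1)P^\perp$, which is orthogonal to $H_1$. Therefore
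$$
\|H_1\|_F^2=\langle Y',H_1\rangle=\langle Y',\operatorname{Sym}H\rangle-\langle Y',H_2\rangle\le50\|H_1\|_F\,(2+5n)\tau .
$$
Adding the two bounds gives $\|H\|_F\le(255n+100)\tau\le300n\tau$. The case $\tau=0$ gives uniqueness. ∎

## VIII. Appendix: Proof of Theorem 2

**Step (1)** bounds the sampling error and applies Theorem 1. **Step (2)** shows that lines 3–7 of Algorithm 1 are exact when $\widehat\Gamma=\Gamma$, and it records their spectral gaps. **Step (3)** propagates the error.

In addition to the events already used, we need two consequences of Lemma 5 that hold with high probability.

- The Gram matrix of the $A_i$ has spectrum in $[1/2,m]$. This follows from $G_i=B_i+B_0/\sqrt n$ and Lemma 5(a),(c).
- The Gram matrix $K_4=(\langle a_i,a_j\rangle^4)$ of the $A_i\otimes A_i$ has unit diagonal and off-diagonal row sums at most $1/4$. Indeed, the largest of these sums is $\prec m/n^2$.

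**Step (1).** The sample fourth moment has expected Frobenius error at most $\mu/\sqrt N$. Also $\|\Sigma\|_F\le\sqrt\mu$ and $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le\mu/N$. Hence $\mathbb E\|\widehat T-T\|_F\le4\mu/\sqrt N$. With probability at least $1-\beta/2$, we have $\|\widehat T-T\|_F\le\tau/2$. Theorem 1 then gives $\|\widehat\Gamma-\Gamma\|_F\le300n\tau$.

The certificate also gives
$$
\operatorname{tr}\Gamma=\langle Y,\Gamma\rangle=\langle Y,T\rangle\le n\|T\|_F\le2n\mu.\tag{8}
$$
We may therefore add the constraint $\operatorname{tr}Z\le2n\mu+n\tau$ to (4). The feasible set is then bounded, and it contains the Frobenius ball of radius $\tau/(4n)$ about $\Gamma+\frac\tau{4n}\mathrm{Id}$. The ellipsoid method performs line 2 in polynomial time.

**Step (2).** Suppose that $\widehat\Gamma=\Gamma$.

*Line 3.* The range of $\Gamma$ is $\operatorname{span}\{A_i\}$, and its nonzero eigenvalues are at least $\gamma/2$. So $\Pi$ projects onto this span.

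*Line 4.* The operator is a compression of $\operatorname{Sym}$ to a subspace of the space in Corollary 7(b). It therefore has at most $m$ eigenvalues above $1/2$. The $m$ linearly independent tensors $A_i\otimes A_i$ are eigenvectors with eigenvalue one. So $\mathcal U$ projects onto their span.

*Line 5.* We obtain
$$
Z_1=\sum_ic_iA_i\otimes A_i,\qquad Z_2=\sum_ic'_iA_i\otimes A_i,
$$
where $c=K_4^{-1}\mathbf 1\in[1/2,2]^m$ and $c'\sim\mathcal N(0,K_4^{-1})$. The nonzero eigenvalues of $Z_1$ lie in $[1/4,2m]$.

*Line 6.* The $m$ matrices $E_i=\sqrt{c_i}\,LA_i$ satisfy $\sum_iE_i\otimes E_i=LZ_1L=\Pi$, so they are orthonormal. Moreover,
$$
LZ_2L=\sum_i\lambda_iE_i\otimes E_i,\qquad\lambda_i=c'_i/c_i .
$$
Each $\lambda_i$, and each $\lambda_i-\lambda_j$ with $i\ne j$, is Gaussian with variance at least $1/8$. With probability at least $1-\beta/2$, all of them exceed $\beta/(20m^2)$ in absolute value and $\|\Omega\|_F\le2n^2/\sqrt\beta$. Line 6 then finds the $E_i$ up to signs and order. Since $Z_1LE_i=\sqrt{c_i}A_i$, it returns $\pm a_i$.

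*Line 7.* With $\Phi s=\sum_is_iA_i$, the output is $\Phi^+\Gamma(\Phi^+)^*=Q$.

**Step (3).** Compare the actual run with the exact run, using the same $\Omega$. By Weyl's inequality and Lemma 13, line 3 has the correct rank and error $O(n\tau/\gamma)$, provided this quantity is small.

Lines 4–6 consist of a bounded number of stages, each a multilinear operation or a spectral function. By Step (2), every operand has norm at most $(n/\beta)^{O(1)}$. Every threshold is separated from the exact spectrum by a constant. Every selected eigenvalue in line 6 is separated from the rest of its spectrum by at least $\beta/(20m^2)$. By Weyl's inequality and Lemma 13, each stage therefore multiplies a sufficiently small error by at most $(n/\beta)^{O(1)}$. Hence, for an absolute constant $C_1$,
$$
e:=\max_i\min_\pm\|\widehat a_i\pm a_i\|\le(n/\beta)^{C_1}\,\tau/\gamma
$$
whenever the right side is at most one.

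The singular values of $\Phi$ lie in $[1/\sqrt2,\sqrt m]$. For $e\le1/(8\sqrt m)$, it follows from (8) that $\|\widehat Q-Q\|_F\le n^{O(1)}(\mu e+\tau)$. Equation (8) also gives $\gamma\le4n\mu$. Substituting the value of $\tau$ and taking $C$ large proves both bounds. ∎

## IX. Appendix: Proof of Corollary 4

We need a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most four. It must send $1$ to $1$, be nonnegative on squares, and vanish on multiples of the constraints.

Take $Y$ from Theorem 10. Set $\widetilde{\mathbb E}1=1$, let the odd moments vanish, and put
$$
\widetilde{\mathbb E}\,vv^T=I,\qquad\widetilde{\mathbb E}\,v^{\otimes4}=\tfrac12[I,I]-2Y .
$$
The last tensor is fully symmetric, so the functional is well defined. By (1),
$$
\widetilde{\mathbb E}(c+b^Tv+v^TSv)^2=(c+\operatorname{tr}S)^2+\|b\|^2+2\langle S,(\mathrm{Id}-Y)S\rangle\ge0 .
$$
This expression vanishes for the polynomial $v^TSv-\operatorname{tr}S$ whenever $S\in W$. By the Cauchy–Schwarz inequality, $\widetilde{\mathbb E}$ then vanishes on the product of that polynomial with any polynomial of degree at most two. Take $S=I$ and $S=A_i$. ∎

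## References

[1] P. Comon, "Independent component analysis, a new concept?" *Signal Process.*, 1994.

[2] L. De Lathauwer, J. Castaing, and J.-F. Cardoso, "Fourth-order cumulant-based blind identification of underdetermined mixtures," *IEEE Trans. Signal Process.*, 2007.

[3] N. Goyal, S. Vempala, and Y. Xiao, "Fourier PCA and robust tensor decomposition," *STOC*, 2014.

[4] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," *FOCS*, 2016.

[5] A. Podosinnikova et al., "Overcomplete independent component analysis via SDP," *AISTATS*, 2019.

[6] M. Wainwright, E. Simoncelli, and A. Willsky, "Random cascades on wavelet trees and their use in analyzing and modeling natural images," *Appl. Comput. Harmon. Anal.*, 2001.

[7] A. Hyvärinen, P. Hoyer, and M. Inki, "Topographic independent component analysis," *Neural Comput.*, 2001.

[8] P. Garrigues and B. Olshausen, "Group sparse coding with a Laplacian scale mixture prior," *NeurIPS*, 2010.

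[9] A. Hyvärinen and J. Hurri, "Blind separation of sources that have spatiotemporal variance dependencies," *Signal Process.*, 2004.

[10] M. Kawanabe and K.-R. Müller, "Estimating functions for blind separation when sources have variance dependencies," *J. Mach. Learn. Res.*, 2005.

[11] G. Mesters and P. Zwiernik, "Non-independent components analysis," *Ann. Statist.*, 2024.

[12] A. Ribot, A. Seigal, and P. Zwiernik, "Beyond independent component analysis: Identifiability and algorithms," preprint, 2025.

[13] D. Xu, L. Parkkonen, S. Magliacane, and A. Hyvärinen, "Identifying dependent components from multi-domain linear mixtures," arXiv:2610.28330, 2026.

[14] B. Barak, J. Kelner, and D. Steurer, "Dictionary learning and tensor decomposition via the sum-of-squares method," *STOC*, 2015.

[15] P. Awasthi and A. Vijayaraghavan, "Towards learning sparsely used dictionaries with arbitrary supports," *FOCS*, 2018.

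[16] R. Ge, Q. Huang, and S. Kakade, "Learning mixtures of Gaussians in high dimensions," *STOC*, 2015.

[17] M. Bafna, J.-T. Hsieh, P. Kothari, and J. Xu, "Polynomial-time power-sum decomposition of polynomials," *FOCS*, 2022.

[18] A. Taveira Blomenhofer, "Unique powers-of-forms decompositions from simple Gram spectrahedra," preprint, 2023.

[19] E. Candès, T. Strohmer, and V. Voroninski, "PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming," *Comm. Pure Appl. Math.*, 2013.

[20] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[21] K. Ahn, D. Medarametla, and A. Potechin, "Graph matrices: Norm bounds and applications," arXiv:1604.03423.

[22] A. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel, "Matrix chaos inequalities and chaos of combinatorial type," *STOC*, 2025.

[23] D. Kunisky, C. Moore, and A. Wein, "Tensor cumulants for statistical inference on invariant distributions," *FOCS*, 2024.

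[24] M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran, "Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes," *FOCS*, 2020.

[25] D. Kunisky and A. Bandeira, "A tight degree 4 sum-of-squares lower bound for the Sherrington–Kirkpatrick Hamiltonian," *Math. Program.*, 2021.

[26] S. Mohanty, P. Raghavendra, and J. Xu, "Lifting sum-of-squares lower bounds: Degree-2 to degree-4," *STOC*, 2020.

[27] R. Goodman and N. Wallach, *Symmetry, Representations, and Invariants*. Springer, 2009.

[28] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[29] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*. Springer, 1986.

[30] G. Pisier, *Introduction to Operator Space Theory*. Cambridge Univ. Press, 2003.
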